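# The Effective Sample Size for the Conditional Value at Risk Can Be α²n

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional value at risk (CVaR) at level $\alpha$ averages the worst $\alpha$-fraction of the losses. This suggests that $n$ observations are worth $\alpha n$ risk-neutral ones, and the PAC-Bayesian bound of Mhammedi, Guedj and Williamson has this form. We show that the form cannot be kept when the Kullback–Leibler term is improved to Rademacher complexity. We construct a finite class whose worst-case Rademacher complexity is at most $\sqrt{K/m}$ at every sample size $m$, but on which every learner has excess CVaR of order $\alpha^{-1}\sqrt{K/n}$ for all large $n$. This behaviour begins at $n=K\exp(\widetilde\Theta(1/\alpha))$ and cannot begin earlier. For norm-bounded predictors in a Hilbert space it never occurs. A new contraction inequality for sparse vectors shows that their worst-case generalization gap has exact order $\min\{1,\sqrt{K\ln(1/\alpha)/(\alpha n)}\}$, for all $n$ and all $\alpha\le1/2$.

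## 1 Introduction

For the expected risk, many generalization bounds follow from one statement. If a class of losses has Rademacher complexity at most $\sqrt{K/m}$ on every sample of every size $m$, then empirical means are uniformly within $O(\sqrt{K/n})$ of expectations. Up to constants, one may take for $K$ the logarithm of the size of the class, the squared norm of a linear predictor, or the Kullback–Leibler (KL) radius of a set of posteriors [5].

When rare large losses matter, the expectation is often replaced by the CVaR at a level $\alpha\in(0,1)$. Mhammedi, Guedj and Williamson [12] give a PAC-Bayesian bound for it whose leading term is at most of order $\sqrt{\mathrm{KL}/(\alpha n)}$. They stress that $\alpha$ sits inside the square root, and they contrast their result with looser bounds from uniform convergence.

We ask whether this dependence on $\alpha$ survives when KL is replaced by $K$. For general classes it does not, whatever learning algorithm is used. For linear and kernel predictors it does, at a cost that we determine exactly.

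**Related Works.** Lee, Park and Shin [8] use the contraction principle to bound the CVaR generalization gap by $O(\alpha^{-1}\sqrt{K/n})$. For a class of $M$ losses the minimax rate is $\sqrt{\ln M/(\alpha n)}$ [10, Theorem 4.2]. For convex Lipschitz problems, Levy et al. [9] attain $1/\sqrt{\alpha n}$ with stochastic gradient methods. These results make the factor $1/\alpha$ of [8] look like an artifact of its proof.

Covering arguments in the style of Srebro, Sridharan and Tewari [13] can move $\alpha$ under the root at the cost of powers of $\ln n$. For fixed $\alpha$, such bounds are eventually worse than that of [8], so they do not decide the question. Closest to our Hilbert space result are the tight margin bounds for halfspaces of Larsen and Schalburg [6] and Grønlund, Kamma and Larsen [4]. These contain an analogous logarithm but concern one margin at a time, whereas CVaR involves all distances from the quantile at once.

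We use only the form of the bound in [12]. As printed, its Theorem 1 compares the posterior average of the CVaR with the empirical CVaR of the averaged loss, and this cannot hold in general. If $1/\alpha$ is an integer, the prior, posterior and data are uniform on $1/\alpha$ points, and $\ell(h,x)=\mathbf 1\{h=x\}$, then the two sides tend to $1$ and $\alpha$.

**Contributions.** Our main result is an example in which $1/\alpha$ is the true factor for every learner (Theorem 1). We also prove an upper bound for all classes that matches the example up to powers of $\ln(1/\alpha)$ (Theorem 5). Finally, we prove a sparse contraction inequality in Hilbert space (Theorem 9), which gives the exact generalization gap of linear predictors (Theorem 6). To our knowledge, this is the first dimension-free bound for them that improves on $1/\alpha$ without a factor growing with $n$.

**Outline.** Section 2 fixes notation. Section 3 states the lower bound and Section 4 gives the construction. Section 5 presents the upper bounds, and Section 6 concludes. The remaining proofs are in Appendix A.

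## 2 Preliminaries

We identify a hypothesis with its loss $f:\mathcal X\to[0,1]$. Classes $\mathcal F$ are assumed separable, so that suprema are measurable. For $X\sim P$,

$$\mathrm C_\alpha[f]:=\inf_\mu\Big\{\mu+\frac{\mathbb E(f(X)-\mu)_+}{\alpha}\Big\}=\int_0^1\min\Big\{1,\frac{P(f>t)}\alpha\Big\}\,dt. \tag{1}$$

Replacing $P$ by the empirical distribution of $n$ i.i.d. points defines $\widehat{\mathrm C}_\alpha[f]$. By concavity, $\mathbb E\widehat{\mathrm C}_\alpha[f]\le \mathrm C_\alpha[f]$. With independent uniform signs $\varepsilon_i$, let

$$\mathrm{Gap}:=\sup_{f\in\mathcal F}\big|\mathrm C_\alpha[f]-\widehat{\mathrm C}_\alpha[f]\big|,\qquad K(\mathcal F):=\sup_{m,\;x_1,\dots,x_m}\frac1m\Big(\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^m\varepsilon_if(x_i)\Big)^2 .$$

By symmetrization, empirical risk minimization has expected risk-neutral excess risk at most $2\sqrt{K(\mathcal F)/n}$, for every $P$ and $n$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants, and $H$ is Shannon entropy in nats.

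**Standard tools.** Let $T\subset\mathbb R^n$ be bounded and let $Z_T=\sup_{t\in T}\langle\varepsilon,t\rangle$. We use the following facts [3, 7].

- **(F1)** Applying an $L$-Lipschitz function to every coordinate multiplies $\mathbb EZ_T$ by at most $L$.
- **(F2)** If $|t_i|\le b_i$ on $T$, then $Z_T-\mathbb EZ_T$ is sub-Gaussian with variance proxy $\sum_i b_i^2$. The maximum of $M$ centred sub-Gaussian variables with proxy $v$ has mean at most $\sqrt{2v\ln M}$. Each such variable $Z$ satisfies $\mathbb E[Z\mid A]\le\sqrt{2v\ln(1/\Pr A)}$ for every event $A$.
- **(F3)** If $0\in T$, then $\big\|\sup_T|\langle\varepsilon,t\rangle|\big\|_{L_p}\lesssim \mathbb EZ_T+\sqrt p\,\sup_T\|t\|_2$ for all $p\ge1$.

## 3 Lower Bound for the Conditional Value at Risk

A learner maps the sample to an element $\hat f\in\mathcal F$, possibly at random. This includes drawing $\hat f$ from a data-dependent posterior.

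**Theorem 1.** *Let $\alpha\in(0,1)$ and $K\ge1$, and let $S$ be an integer with $1\le S\le\lceil1/\alpha\rceil$. There is a finite class $\mathcal F$ with $K(\mathcal F)\le K$ such that, for every $n$ with $\alpha n\ge K(16S)^{S+1}$ and every learner, some distribution $P$ satisfies*

$$\mathbb E\,\mathrm C_\alpha[\hat f]-\min_{f\in\mathcal F}\mathrm C_\alpha[f]\ \ge\ \frac1{560}\sqrt{\frac{KS}{\alpha n}} . \tag{2}$$

*For $S=\lceil1/\alpha\rceil$, the right-hand side is at least $\frac1{560\,\alpha}\sqrt{K/n}$.*

**Discussion of the bound.** For $S=\lceil1/\alpha\rceil$ and all small $\epsilon$, the class can be learned to accuracy $\epsilon$ from $O(K/\epsilon^2)$ examples under the expected risk. Under CVaR it needs $\Omega(K/(\alpha\epsilon)^2)$ examples. Thus the bound of [8] is optimal even when it is stated with worst-case Rademacher complexity.

Apply (2) to the minimizer of $\widehat{\mathrm C}_\alpha$, and use $\mathbb E\widehat{\mathrm C}_\alpha\le\mathrm C_\alpha$ at the best hypothesis. This gives the same lower bound for $\mathbb E\sup_f(\mathrm C_\alpha[f]-\widehat{\mathrm C}_\alpha[f])$.

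A single class can serve all levels. Place the classes for $K=1$ and $S=\lceil1/\alpha\rceil=2,3,\dots$ on disjoint domains, and extend each loss by $1$ outside its own domain. After subtracting $1$ from all losses, a component that receives $m'$ sample points has a Rademacher supremum with second moment at most $2m'$, by (F2). The union therefore has $K(\mathcal F)\le2$. For every $\alpha$, its minimax excess CVaR is at least $1/(560\alpha\sqrt n)$ for all large $n$.

**A reduction to the expected risk.** By (1),

$$P(f>0)\le\alpha\quad\Longrightarrow\quad \mathrm C_\alpha[f]=\mathbb Ef/\alpha. \tag{3}$$

So we need losses that live on an $\alpha$-fraction of the space, yet are as hard to learn as they would be on the worst sample. The obstacle is that the worst sample can concentrate on their support. We prevent this with $S$ scales, where the support at each scale moves whenever a coarser decision changes. A sample that targets one scale must then fix all coarser decisions, which forfeits their contribution.

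## 4 Proof Outline for Theorem 1

### 4.1 A Class with Moving Supports

Let $q=\lceil1/\alpha\rceil$. For $s\in[S]$, put

$$d_s=\lceil K\rceil(16S)^s,\qquad \gamma_s=\tfrac17\sqrt{K/d_s},\qquad D_s=\sum_{l<s}d_l\le\frac{d_s}{15S}.$$

A hypothesis is a sequence $\theta=(\theta_1,\dots,\theta_S)$ with $\theta_s\in\{\pm1\}^{d_s}$. Its *level-$s$ prefix* is $\theta_{<s}\in\{\pm1\}^{D_s}$. We encode prefixes with a list-decodable code.

**Lemma 2.** *One can assign a word $c(v)\in[q]^{d_s}$ to each level-$s$ prefix $v$ so that, for every nonnegative array $(m_{j,a})_{j\in[d_s],a\in[q]}$ with sum $m$, at most $S$ prefixes satisfy*

$$\sum_{j}\sqrt{m_{j,c_j(v)}}>\sqrt{12\,d_sm/S}.$$

A data point is a tuple $(s,j,a,y)$ with $s\in[S]$, $j\in[d_s]$, $a\in[q]$ and $y\in\{\pm1\}$. We call $(s,j,a)$ its *cell*. The class $\mathcal F$ consists of the losses

$$f_\theta(s,j,a,y)=\gamma_s\,\mathbf 1\{a=c_j(\theta_{<s})\}\,\mathbf 1\{y\ne\theta_{s,j}\}.$$

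**Lemma 3.** *This class satisfies $K(\mathcal F)\le K$.*

### 4.2 The Hard Distributions

Let $p_s=1/(Sqd_s)$ and $\delta_s=(50np_s)^{-1/2}$. The assumption on $n$ gives $n\ge Sqd_S$, so $n\ge16$ and $\delta_s<1$. For a sign array $\omega$ indexed by cells, let $P_\omega$ give probability $p_s$ to each level-$s$ cell, with $\mathbb E[y\mid s,j,a]=\delta_s\omega_{s,j,a}$. Put

$$\Gamma:=\sum_s\gamma_sp_s\delta_sd_s=\frac17\sqrt{\frac{KS}{50qn}} .$$

**Lemma 4.** *If $\omega$ is uniformly random, every learner has expected risk-neutral excess risk at least $\Gamma/8$.*

Under $P_\omega$ the coordinate $a$ is uniform, so $P_\omega(f_\theta>0)\le1/q\le\alpha$. By (3) and $q\le2/\alpha$, some $\omega$ gives excess CVaR at least $\Gamma/(8\alpha)\ge\frac1{560}\sqrt{KS/(\alpha n)}$. Together with Lemma 3, this proves Theorem 1.

## 5 New Generalization Bounds for CVaR

Theorem 1 needs exponentially many samples to reach the factor $1/\alpha$. The next result shows that this is unavoidable.

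**Theorem 5.** *Let $K(\mathcal F)\le K$ with $K\ge1$. With probability at least $1-\delta$,*

$$\mathrm{Gap}\lesssim\sqrt{\frac{K\Lambda+\ln(1/\delta)}{\alpha n}},\qquad\text{where}\quad \Lambda=\min\Big\{\frac1\alpha,\ \ln^2\!\Big(\frac e\alpha\Big)\ln\Big(2+\frac{\alpha n}K\Big)\Big\}.$$

*The bound holds in expectation without the term $\ln(1/\delta)$.*

For $N=\alpha n/K\ge256$, Theorem 1 allows $S$ of order $\min\{1/\alpha,\ln N/\ln\ln N\}$. This is within a factor $O(\ln^3(e/\alpha))$ of $\Lambda$. Up to powers of $\ln(1/\alpha)$, the worst-case effective sample size is therefore $\max\{\alpha^2n,\ \alpha n/\ln N\}$.

We now turn to linear predictors. Let $\mathbb H$ be a separable Hilbert space, and let data points be pairs $(x,y)$ with $\|x\|\le1$. Let $\ell(\cdot,y):\mathbb R\to[0,1]$ be $1$-Lipschitz, and not necessarily convex. Put

$$f_w(x,y)=\ell(\langle w,x\rangle,y),\qquad \mathcal F_K=\{f_w:\|w\|^2\le K\}.$$

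By (F1), $K(\mathcal F_K)\le K$.

**Theorem 6.** *Let $K\ge1$ and $n\ge1$.*

*(i) For $\mathcal F_K$, Theorem 5 holds with $\Lambda=\ln(e/\alpha)$.*

*(ii) For every $\alpha\le1/2$ there are $\mathbb H$, $\ell$ and $P$ such that*

$$\mathbb E\sup_{f\in\mathcal F_K}\big(\mathrm C_\alpha[f]-\widehat{\mathrm C}_\alpha[f]\big)\gtrsim\min\Big\{1,\sqrt{\frac{K\ln(e/\alpha)}{\alpha n}}\Big\}.$$

Take a union bound over $K=2^i$, $i\ge0$, with failure probabilities $2^{-i-1}\delta$. With probability at least $1-\delta$, simultaneously for all $w\in\mathbb H$,

$$\big|\mathrm C_\alpha[f_w]-\widehat{\mathrm C}_\alpha[f_w]\big|\lesssim\sqrt{\frac{(1+\|w\|^2)\ln(e/\alpha)+\ln(1/\delta)}{\alpha n}} .$$

Since $\|w\|^2/2=\mathrm{KL}(\mathcal N(w,I)\,\|\,\mathcal N(0,I))$, this is a counterpart of the rate in [12] for deterministic predictors. Part (ii) shows that its extra logarithm is necessary.

Both upper bounds go through sparse Rademacher averages. Given $x_1,\dots,x_n$, let $T_r$ be the set of vectors $((f(x_i)-\mu)_+)_{i\le n}$, with $f\in\mathcal F$ and $\mu\in[0,1]$, that have at most $r$ nonzero entries. Let $W(r)$ be the supremum of $\mathbb EZ_{T_r}$ over $x_1,\dots,x_n$.

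**Lemma 7.** *Let $k=\alpha n\ge1$. For all $p\ge1$,*

$$\|\mathrm{Gap}\|_{L_p}\lesssim\sqrt{p/k}+\frac1k\sum_{j\ge0}4^{-j}\,W(\min\{n,4^{j+1}k\}).$$

**Lemma 8.** *If $K(\mathcal F)\le K$, $K\ge1$ and $1\le r\le n$, then*

$$W(r)\lesssim\min\Big\{\sqrt{Kn},\ \ln(en/r)\sqrt{Kr\ln(2+r/K)}\Big\}.$$

In Hilbert space the factor $\ln(2+r/K)$, which counts scales, can be removed.

**Theorem 9 (sparse contraction).** *Let $A_1,\dots,A_n$ be linear maps from $\mathbb H$ to a Euclidean space, each of Hilbert–Schmidt norm at most $1$. Let $u_i:\mathbb H\to\mathbb R$ satisfy $|u_i(w)-u_i(w')|\le\|A_i(w-w')\|$. Let $T$ be a subset of the unit ball such that, for each $w\in T$, at most $r$ of the values $u_i(w)$ are nonzero, where $1\le r\le n$. Then*

$$\mathbb E\sup_{w\in T}\sum_{i=1}^n\varepsilon_iu_i(w)\lesssim\sqrt{r\ln(en/r)} .$$

Ordinary contraction gives $\sqrt n$ here. The support may depend on $w$, and a union bound over supports would cost order $r\sqrt{\ln(en/r)}$.

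## 6 Conclusion and Future Work

The $1/\sqrt\alpha$ dependence of PAC-Bayesian bounds for CVaR does not extend to Rademacher complexity, where the correct factor for large samples is $1/\alpha$. It extends to Hilbert norms at the exact cost $\sqrt{\ln(1/\alpha)}$.

We leave two questions unresolved. Below the exponential threshold, Theorems 1 and 5 differ by powers of $\ln(1/\alpha)$. Also, posterior-averaged losses over a KL ball are covered by Theorem 5, but we have not proved Theorem 6(i) for them. That result does cover $\chi^2$ balls, because the averaged loss is a linear function of the posterior density in $L_2$ of the prior.

## A Proofs

### A.1 Proof of Lemma 2

We use the Gilbert–Varshamov and Johnson arguments from coding theory. Choose the words independently and uniformly. Two of them agree in a binomial number of positions, with mean $d_s/q\le d_s/S$. By Chernoff's bound, they agree in at least $6d_s/S$ positions with probability at most $2^{-6d_s/S}$. There are fewer than $4^{D_s}$ pairs, so for some choice of words no pair does.

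Let $\chi_v$ be the indicator vector of $\{(j,c_j(v)):j\in[d_s]\}$, and let $z=(\sqrt{m_{j,a}})_{j,a}$. Suppose $M\ge1$ prefixes satisfy the inequality in the lemma. Summing over them and applying Cauchy–Schwarz,

$$\frac{12M^2d_sm}S<\Big\langle z,\sum_v\chi_v\Big\rangle^2\le m\Big(Md_s+\frac{6M^2d_s}S\Big).$$

Hence $M<S/6$. ∎

### A.2 Proof of Lemma 3

Fix $m$ data points, of which $m_s$ lie at level $s$ and $m_{s,j,a}$ lie in cell $(s,j,a)$. Write $\kappa=\sqrt K/7=\gamma_s\sqrt{d_s}$.

For a level-$s$ prefix $v$, let $Z_s(v)$ be the level-$s$ part of $\sum_i\varepsilon_if_\theta(x_i)$, maximized over $\theta_s$ with $\theta_{<s}=v$. The maximization separates over $j$. Using $\max\{A,B\}\le\sqrt{A^2+B^2}$ for the two labels,

$$\mathbb EZ_s(v)\le\gamma_s\sum_j\sqrt{m_{s,j,c_j(v)}}\le\kappa\sqrt{m_s}.$$

Call $v$ *heavy* if the middle expression exceeds $\kappa\sqrt{12m_s/S}$. Heaviness does not depend on the signs. By Lemma 2, there are at most $S^2$ heavy prefixes over all levels.

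Let $F_s=\max_v(Z_s(v)-\mathbb EZ_s(v))_+$. Since $D_s+1\le d_s/(2S)$, (F2) gives

$$\mathbb EF_s\le\gamma_s\sqrt{2m_s(D_s+1)}\le\kappa\sqrt{m_s/S}.$$

A level-$s$ prefix determines the part of the Rademacher sum that comes from levels $1,\dots,s-1$. Let $B$ be the maximum of $0$ and of these parts over all heavy prefixes. By (F2) and $d_1\ge16S$,

$$\mathbb EB\le\gamma_1\sqrt{2m\ln(1+S^2)}\le\kappa\sqrt m .$$

Given $\theta$, let $s^*$ be the last level at which its prefix is heavy, with $s^*=1$ if there is none. Then:

- The levels before $s^*$ contribute at most $B$.
- Level $s^*$ contributes at most $\kappa\sqrt m+F_{s^*}$.
- Each later level $s$ contributes at most $\kappa\sqrt{12m_s/S}+F_s$.

Since $\sum_s\sqrt{m_s/S}\le\sqrt m$,

$$\mathbb E\sup_\theta\sum_i\varepsilon_if_\theta(x_i)\le(3+\sqrt{12})\,\kappa\sqrt m\le\sqrt{Km}.\qquad∎$$

### A.3 Proof of Lemma 4

Choosing the levels in order, one can achieve $\theta_{s,j}=\omega_{s,j,c_j(\theta_{<s})}$ for all $s$ and $j$. The excess risk of an arbitrary $\theta$ is therefore

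$$\sum_s\gamma_sp_s\delta_s\,\#\{j:\theta_{s,j}\ne\omega_{s,j,c_j(\theta_{<s})}\}\in[0,\Gamma]. \tag{4}$$

First let the sample size be Poisson with mean $2n$. The posterior means $b_{s,j,a}=\mathbb E[\omega_{s,j,a}\mid\text{sample}]$ are then independent across cells. If $V$ is the sum of the labels in a level-$s$ cell, then

$$|b|=\tanh(|V|\operatorname{artanh}\delta_s)\le\delta_s|V|.$$

With $\nu=2np_s$ we have $\mathbb EV^2=\nu+\nu^2\delta_s^2$ and $\nu\delta_s^2=1/25$. Hence $\mathbb E|b|\le1/4$. Hoeffding's lemma and the maximal inequality in (F2) give

$$\mathbb E\max_v\sum_j|b_{s,j,c_j(v)}|\le\frac{d_s}4+\sqrt{\frac{d_sD_s\ln2}2}\le\frac{d_s}2 .$$

Given the sample, any guess of $\omega_{s,j,a}$ is wrong with probability at least $(1-|b_{s,j,a}|)/2$. Whichever prefix the learner selects, the count in (4) thus has mean at least $d_s/4$. So the expected excess risk is at least $\Gamma/4$.

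Now take a learner that uses $n$ points. Run it on the first $n$ points of the Poisson sample, and output anything if there are fewer. By Chebyshev's inequality, the latter event has probability at most $2/n\le1/8$. By (4), the learner's expected excess risk is at least $\Gamma/4-\Gamma/8$. ∎

### A.4 Proof of Lemma 7

We first show that $0\le\mathrm C_\alpha[f]-\mathbb E\widehat{\mathrm C}_\alpha[f]\le k^{-1/2}$. If $P(f>t)\le\alpha$, the bias of the integrand in (1) is at most $\alpha^{-1}\sqrt{\alpha/n}=k^{-1/2}$. For larger values of $P(f>t)$, monotonicity shows that it is at most the bias at $P(f>t)=\alpha$.

By Jensen's inequality, it remains to bound $\sup_f|\widehat{\mathrm C}'_\alpha[f]-\widehat{\mathrm C}_\alpha[f]|$, where the prime refers to an independent sample. Fix $f$. Let $N(t)$ and $N'(t)$ count the losses above $t$ in the two samples. Put

$$M=N+N',\qquad D_f(\mu)=\sum_i\big[(f(X_i')-\mu)_+-(f(X_i)-\mu)_+\big].$$

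Let $D^*(r)$ be the supremum of $|D_f(\mu)|$ over all $f$ and $\mu\in[0,1]$ with $M(\mu)\le r$. By (1),

$$k\big(\widehat{\mathrm C}'_\alpha[f]-\widehat{\mathrm C}_\alpha[f]\big)=\int_0^1\big(\min\{k,N'\}-\min\{k,N\}\big)\,dt .$$

Where $N>k$, the integrand is nonpositive. We split the set where $N\le k$ as follows.

- Where $M\le4k$, the integrand is at most $N'-N$. Call this piece $j=0$.
- Where $4^jk<M\le4^{j+1}k$ with $j\ge1$, we have $N'-N\ge4^jk/2$. The integrand is at most $k\le2\cdot4^{-j}(N'-N)$.

Each nonempty piece is an interval $[a,b)$ with $M(b)\le M(a)\le4^{j+1}k$, and $\int_a^b(N'-N)\,dt=D_f(a)-D_f(b)$. The same holds with the samples exchanged, so

$$\sup_f\big|\widehat{\mathrm C}'_\alpha[f]-\widehat{\mathrm C}_\alpha[f]\big|\le\frac4k\sum_{j\ge0}4^{-j}D^*(4^{j+1}k).$$

Swapping $X_i$ with $X_i'$ preserves $M$. Symmetrization and (F3) therefore give $\|D^*(r)\|_{L_p}\lesssim W(\min\{n,r\})+\sqrt{pr}$. Summing over $j$ completes the proof. ∎

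### A.5 Proofs of Lemma 8 and Theorem 5

We need a covering lemma. Its proof follows the counting method of [1, 11].

**Lemma 10.** *Let $K'\ge1$, and let $G\subset[0,1]^n$ satisfy $\mathbb E\sup_G\sum_{i\in A}\varepsilon_ig_i\le\sqrt{K'|A|}$ for all $A\subset[n]$. Let $1/\eta$ be a positive integer and $\delta\in(0,1]$. There is a net of log-cardinality $\lesssim K'\eta^{-2}\ln^2(e/(\eta\delta))$ such that each $g\in G$ is within $2\eta$ of some net point on all but $\delta n$ coordinates.*

*Proof.* Take a maximal subset of $G$ in which any two members differ by at least $2\eta$ on more than $\delta n$ coordinates. It is a net of the required kind, and we may assume that its size $M$ is at least $2$.

Consider positions $(i,l)$ with $i\in[n]$ and integer $0\le l<1/\eta$. Give $g$ the label $0$ at $(i,l)$ if $g_i\le l\eta$, the label $1$ if $g_i\ge(l+1)\eta$, and no label otherwise. Any two members have opposite labels on at least a fraction $\rho=\eta\delta$ of the positions. By random sampling and Chernoff's bound, some list of $m=\lceil16\rho^{-1}\ln M\rceil$ positions has this property with $\rho/2$ in place of $\rho$.

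A sublist is *shattered* by a family if every binary pattern occurs on it. Its indices $i$ are then distinct, so its size $d'$ satisfies $\eta d'/2\le\sqrt{K'd'}$. Thus $d'\le d:=4K'/\eta^2$, and at most $(e+em/d)^d$ sublists are shattered.

Consider a subfamily of size $M'\ge2$. By averaging, some position has label classes whose sizes satisfy $n_0n_1\ge\rho M'^2/8$. Both classes therefore have size at least $\rho M'/8$. The subfamily shatters at least as many sublists as the two classes together, because a sublist shattered by both can be extended by this position. By induction, it shatters at least $M'^{\,\ln2/\ln(8/\rho)}$ sublists.

Comparing the two counts shows that $x=(\ln M)/d$ satisfies $x\lesssim\ln(e/\rho)\ln(e+x/\rho)$. Hence $x\lesssim\ln^2(e/\rho)$. ∎

*Proof of Lemma 8.* By (F1), for every $A\subset[n]$,

$$\mathbb E\sup_{t\in T_r}\sum_{i\in A}\varepsilon_it_i\le\sqrt{K|A|}+\sqrt{|A|}\le2\sqrt{K|A|}. \tag{5}$$

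This gives the first bound. Let $J=\lceil\log_2(2+r/K)\rceil$ and $\lambda=\ln(en/r)$. If $J>n/r$, the second bound follows from the first, so assume $J\le n/r$. We may take $T_r$ finite. Let $t=t(\varepsilon)$ be a maximizer.

Let $\psi_s$ be the piecewise linear hat function supported on $[2^{-s-1},2^{-s+1}]$ with peak $\psi_s(2^{-s})=2^{-s}$. These functions are $2$-Lipschitz, and their sum over $s\ge0$ is the identity on $[0,1]$. Discarding those with $s>J$ changes $\langle\varepsilon,t\rangle$ by at most $r2^{-J}\le\sqrt{Kr}$.

Fix $s\le J$ and put $\gamma=2^{-s}$. Let $A=A(\varepsilon)$ be any random subset of $[n]$. For each of its values $a$, apply (F2) to $\sup_{T_r}\sum_{i\in a}\varepsilon_i\psi_s(t_i)$ and the event $\{A=a\}$. With (5), (F1) and Cauchy–Schwarz, this gives

$$\mathbb E\sum_{i\in A}\varepsilon_i\psi_s(t_i)\le\sqrt{\mathbb E|A|}\,\Big(4\sqrt K+\gamma\sqrt{2H(A)}\Big). \tag{6}$$

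Let $\chi:\mathbb R\to[0,1]$ be $(4/\gamma)$-Lipschitz, equal to $1$ on $[\gamma/2,2\gamma]$, and equal to $0$ outside $(\gamma/4,4\gamma)$. Put $g=(\chi(t_i))_i$ and $r_s=\mathbb E|\operatorname{supp}g|$. Each positive $t_i$ is counted at no more than four scales, so $\sum_sr_s\le4r$.

For each $j\ge0$, apply Lemma 10 to $\chi(T_r)$ with

$$K'=64K/\gamma^2,\qquad \eta=2^{-j-4},\qquad \delta=16^{-j}r/(Jn).$$

Let $g^j$ be the net point for $g$, and let $E_j$ be its set of exceptional coordinates. The sets $A_j=\{i:g^j_i>1-2^{-j-1}\}$ satisfy

$$A_0\subset\operatorname{supp}g\cup E_0,\qquad A_{j+1}\setminus A_j\subset E_j\cup E_{j+1}.$$

For large $j$ the set $E_j$ is empty, and then $A_j$ contains the support of $\psi_s(t)$. So the disjoint sets $B_j=A_j\setminus\bigcup_{l<j}A_l$ cover this support. They satisfy

$$\mathbb E|B_j|\lesssim16^{-j}(r_s+r/J),\qquad H(B_j)\lesssim K\gamma^{-2}4^j(j+1)^2\lambda^2 .$$

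Summing (6) over $j$ bounds the contribution of scale $s$ by $O(\lambda\sqrt{K(r_s+r/J)})$. By Cauchy–Schwarz, the sum over $s\le J$ is $O(\lambda\sqrt{KrJ})$. ∎

*Proof of Theorem 5.* The claim is trivial if $k=\alpha n<1$. Otherwise, Lemma 8 gives $W(\min\{n,4^{j+1}k\})\lesssim2^j\sqrt{(j+1)Kk\Lambda}$. Lemma 7 then gives $\|\mathrm{Gap}\|_{L_p}\lesssim\sqrt{(K\Lambda+p)/k}$. Take $p=1$ for the expectation. For the tail, use Markov's inequality with $p=1+\ln(1/\delta)$. ∎

### A.6 Proof of Theorem 9

The proof chains along the entropy of the maximizer, as in [2]. It selects approximations by a penalized minimization, in the spirit of van Handel's interpolation method [14]. A spectral decomposition then shows that each index $i$ matters at only $O(\ln(en/r))$ scales.

We may assume that $T$ is finite and that $\mathbb H$ is finite-dimensional. Let $w=w(\varepsilon)$ be a maximizer, and let $u=(u_i(w))_i$. Below, $Y$ ranges over the finitely many partitions of $\{\pm1\}^n$, and $\xi_Y:=w-\mathbb E[w\mid Y]$.

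**Lemma 11.** *Let $M$ be positive definite, and let $Y$ minimize $H(Y)+\mathbb E\|M\xi_Y\|^2$. For every nonzero linear map $B$,*

$$\mathbb E\Big[\exp\Big(\frac{\|B\xi_Y\|^2}{2\|BM^{-1}\|_{\rm HS}^2}\Big)\,\Big|\,Y\Big]\le7 .$$

*Proof.* Fix a part of $Y$, a unit vector $v$, and $z>0$. Put $Z=\langle v,M\xi_Y\rangle$, and let $p$ be the conditional probability of $\{Z\ge z\}$ in this part. Split the part along this event. Relative to the probability of the part, the entropy rises by at most $p\ln(e/p)$ and the quadratic term falls by at least $pz^2$.

Minimality gives $p\le e^{1-z^2}$. Integrating both tails gives $\mathbb E[e^{Z^2/2}\mid Y]\le1+2e<7$. Finally, $\|B\xi_Y\|^2/\|BM^{-1}\|^2_{\rm HS}$ is a convex combination of such variables $Z^2$, so Jensen's inequality applies. ∎

**Step 1: scales.** Write $D(Y)=\mathbb E\|\xi_Y\|^2$. For $j\ge0$, let $Y^j$ minimize $2^{-j}H(Y)+D(Y)$. Let $v_j$ be the minimum and let $H_j=H(Y^j)$. Then $H_0\le v_0\le1$ and $v_{j+1}\le v_j-2^{-j-1}H_j$. Hence

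$$\sum_j2^{-j}H_j\le2. \tag{7}$$

For $b\ge0$, let $j(b)$ be the least $j\ge0$ with $H_{j+1}>2^b$, and put $t_b=2^{j(b)}$. Then $H_{j(b)}\le2^b$, and

$$\sum_b2^b/t_b\le\sum_j2^{1-j}H_{j+1}\le8. \tag{8}$$

If no such $j$ exists, let $Y_b=Y^j$ with $j$ so large that $D(Y^j)=0$. This is possible because $v_j\to0$ and there are finitely many partitions. Such a $Y_b$ has entropy at most $2^b$ and determines $w$. These values of $b$ contribute no error, and we omit them from all sums.

**Step 2: partitions.** Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\sum_iA_i^*A_i$, padded with zeros. Their sum is at most $n$. For $l\ge0$, let $P_l$ project onto the eigenvectors with indices in $[2^l,2^{l+1})$. Let $Y_b$ minimize

$$\Phi_b(Y)=H(Y)+\mathbb E\|M_b\xi_Y\|^2,\qquad M_b^2=t_b\Big(\tfrac12I+\sum_{l<b}2^{b-l}P_l\Big).$$

We claim that $H(Y_b)\lesssim2^b$. Write $j=j(b)$. By Lemma 11, every eigen-coordinate of $\xi_{Y^j}$ has second moment $O(1/t_b)$. For each $l<b$, round the coordinates in band $l$ to multiples of $\sqrt{2^{l-b}/t_b}$. Each resulting integer has second moment $O(2^{b-l})$, and hence entropy $O(b-l)$.

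Refining $Y^j$ by these integers adds entropy $O(\sum_{l<b}2^l(b-l))=O(2^b)$ and does not increase $D$. It also makes the terms of $\Phi_b$ involving the $P_l$ total at most $2^b$. Using $H_j\le2^b$ and then the optimality of $Y^j$,

$$H(Y_b)+\frac{t_b}2D(Y_b)\le\Phi_b(Y_b)\le\frac{H_j+t_bD(Y^j)}2+O(2^b)\le\frac{H(Y_b)+t_bD(Y_b)}2+O(2^b).$$

This proves the claim.

**Step 3: chaining.** Let $\mathcal G_b$ be generated by $Y_0,\dots,Y_b$, and also by $\varepsilon$ itself once $2^b\ge n$. Its entropy is $O(2^b)$. Put $m_b=\mathbb E[\varepsilon\mid\mathcal G_b]$. By (F2), $\|\mathbb E[\varepsilon\mid A]\|^2\le2\ln(1/\Pr A)$ for every event $A$, so $\mathbb E\|m_b\|^2\lesssim2^b$.

Write $\varepsilon=m_0+\sum_b(m_{b+1}-m_b)$. The $b$-th increment is orthogonal to every function of $Y_b$. Also $\mathbb E\|u-\mathbb Eu\|^2\le4r$, because two values of $u$ differ in at most $2r$ coordinates, by at most $2$ in each. Cauchy–Schwarz gives

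$$\mathbb E\langle\varepsilon,u\rangle\lesssim\sqrt r+\sum_b2^{b/2}\Delta_b,\qquad\text{where}\quad \Delta_b^2=\mathbb E\|u-\mathbb E[u\mid Y_b]\|^2. \tag{9}$$

**Step 4: the error at one scale.** Put $\beta=r/n$ and $\lambda=\lceil\log_2(2/\beta)\rceil$. Let $p_i=\Pr(u_i(w)\ne0)$, so that $\sum_ip_i\le r$. Let $\Pi_b=\sum_{l\le b+\lambda}P_l$, and define

$$R_i=\|A_i\Pi_b\xi_{Y_b}\|,\qquad Z_i=\|A_i(I-\Pi_b)\xi_{Y_b}\|,\qquad a_{ib}=\sum_{l\le b+\lambda}\min\{1,2^{l-b}\}\|A_iP_l\|_{\rm HS}^2 .$$

Since $\|A_i\|_{\rm HS}\le1$,

$$a_{ib}\le1,\qquad\sum_ba_{ib}\le\lambda+2. \tag{10}$$

We have $\|A_i\Pi_bM_b^{-1}\|^2_{\rm HS}\le2a_{ib}/t_b$. With $\tau^2=32\lambda/t_b$, Lemma 11 therefore gives

$$\mathbb E[R_i^4\mid Y_b]\lesssim(a_{ib}/t_b)^2,\qquad \Pr(R_i>\tau/2)\le7e^{-2\lambda}\le7\beta^2. \tag{11}$$

Let $\bar u_i=u_i(\mathbb E[w\mid Y_b])$ and $G_i=\{|\bar u_i|>\tau\}$. We approximate $u_i(w)$ by $\bar u_i\mathbf 1_{G_i}$, which is a function of $Y_b$. Note that $|u_i(w)-\bar u_i|\le R_i+Z_i$.

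*On $G_i$*, the squared error is at most $2R_i^2+2Z_i^2$. This event requires $u_i(w)\ne0$, or $R_i>\tau/2$, or $Z_i>\tau/2$. Hence

$$\Pr G_i\le p_i+7\beta^2+4\,\mathbb EZ_i^2/\tau^2.$$

Since $Y_b$ determines $G_i$, (11) gives $\mathbb E[R_i^2\mathbf 1_{G_i}]\lesssim a_{ib}\Pr(G_i)/t_b$. The contribution of $G_i$ is thus $\lesssim a_{ib}(p_i+\beta)/t_b+\mathbb EZ_i^2$.

*Off $G_i$*, the error is $|u_i(w)|\le\tau+R_i+Z_i$. If it exceeds $2\tau$, then $\max\{R_i,Z_i\}>\tau/2$ and the error is at most $4\max\{R_i,Z_i\}$. By (11) and Cauchy–Schwarz, this case contributes $\lesssim a_{ib}\beta/t_b+\mathbb EZ_i^2$. Otherwise $u_i(w)^2\le128\lambda/t_b$.

To collect these bounds, define

$$U_j=\sum_i\mathbb E\big[u_i(w)^2\,\mathbf 1\{2^ju_i(w)^2\le128\lambda\}\big],\qquad \kappa_l=\mathbb E\|P_lw\|^2 .$$

We have $\sum_i\mathbb EZ_i^2\le\sum_{l>b+\lambda}\sigma_{2^l}\kappa_l$. Therefore

$$\Delta_b\lesssim\Big(\frac1{t_b}\sum_ia_{ib}(p_i+\beta)\Big)^{1/2}+\sqrt{U_{j(b)}}+\sum_{l>b+\lambda}\sqrt{\sigma_{2^l}\kappa_l}. \tag{12}$$

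**Step 5: summation.** We insert the three terms of (12) into (9).

By Cauchy–Schwarz, (8) and (10), the first term contributes at most $\sqrt{8\cdot2r(\lambda+2)}$.

For the second term, a geometric sum gives $\sum_j2^jU_j\le256\lambda r$. Grouping the indices $b$ by the value of $j(b)$ and using (7),

$$\sum_b2^{b/2}\sqrt{U_{j(b)}}\lesssim\sum_j\sqrt{H_{j+1}U_j}\lesssim\sqrt{\lambda r}.$$

For the third term, we use $\sum_l2^l\sigma_{2^l}\le2n$ and $\sum_l\kappa_l\le1$. Exchanging the sums over $b$ and $l$ bounds its contribution by a constant times

$$2^{-\lambda/2}\sum_l\sqrt{2^l\sigma_{2^l}\kappa_l}\le\sqrt{2\beta n}=\sqrt{2r}.$$

Since $\lambda\lesssim\ln(en/r)$, the theorem follows. ∎

### A.7 Proof of Theorem 6

(i) For $\|w\|^2\le K$ and $\mu\in[0,1]$, the vector $(w,\mu)/\sqrt{2K}$ lies in the unit ball of $\mathbb H\oplus\mathbb R$. As functions of this vector, the quantities $(f_w(x_i,y_i)-\mu)_+/\sqrt{8K}$ satisfy the hypothesis of Theorem 9 with $A_i(v,a)=(\langle v,x_i\rangle,a)/\sqrt2$. Hence $W(r)\lesssim\sqrt{Kr\ln(en/r)}$. We conclude from Lemma 7 as in the proof of Theorem 5.

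(ii) We use a coupon-collector argument, as in lower bounds for margin classifiers [4]. Let $x$ be uniform on

$$M=\big\lceil\max\{2n/\ln(1/\alpha),\,1/\alpha\}\big\rceil$$

orthonormal vectors, and let $\ell$ clip its first argument to $[0,1]$. Let $U$ count the vectors missing from the sample. Then $\mathbb EU\ge Me^{-2n/M}\ge\alpha M\ge1$. Negative correlation gives $\mathbb EU^2\le(\mathbb EU)^2+\mathbb EU$.

Put $r=\lceil\alpha M\rceil\le2\,\mathbb EU$ and $\gamma=\min\{1,\sqrt{K/r}\}$. Let $w$ be $\gamma$ times the sum of $\min\{U,r\}$ missing vectors. Then $\|w\|^2\le K$, $\widehat{\mathrm C}_\alpha[f_w]=0$, and $\mathrm C_\alpha[f_w]\ge\gamma U/(U+r)$. By Cauchy–Schwarz,

$$\mathbb E\frac U{U+r}\ge\frac{(\mathbb EU)^2}{\mathbb EU^2+r\,\mathbb EU}\ge\frac14 .$$

Finally, $r\lesssim\max\{1,\alpha n/\ln(e/\alpha)\}$ and $K\ge1$, which gives the claim. ∎
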